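# Causal Discovery in General Cascades: A Square-Root Law for Blocking Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panayiotou and Şimşek (2026) showed that a tree-shaped chain reaction on $N$ objects can be recovered from about $N\log N$ episodes, each blocking one object. They left open multiple parents, joint interventions, adaptive designs and measurement noise. We determine the minimax number of episodes for all monotone cascades of bounded in-degree, with arbitrary stochastic mechanisms and with feedback. If every object fails spontaneously with at least a small constant probability, and at most $k$ objects can be blocked at once, this number is
$$\Theta\big((\sqrt N+N/k)\log N\big).$$
A non-adaptive estimator attains the bound in near-quadratic time. It assumes no faithfulness and tolerates label noise of known rate. The lower bound holds for every adaptive learner and, up to one logarithmic factor, already for acyclic machines with two parents per object. Spontaneous failures are essential: with perfectly reliable components and in-degree $d$, the cost rises to $N^{\Theta(d)}$.

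**Keywords:** causal discovery, blocking interventions, monotone cascades, minimax sample complexity

## 1 Introduction

Many systems can be probed only by switching parts off. One can knock out a gene, stop a service or hold a domino in place, but often cannot force the same component to act. Panayiotou and Şimşek (2026) formalized causal discovery with such *blocking interventions*. When each object has a single trigger, blocking it silences exactly its descendants, and a logarithmic number of episodes per object reveals the tree.

Most cascades are not trees. An object may need two inputs, have a backup trigger or respond to a quorum. Panayiotou and Şimşek expected multiple parents to require joint interventions and a combinatorial number of experiments. They asked how the expressivity of the mechanisms trades off against the design of the interventions.

Classical results suggest a much more optimistic answer, since about $\log_2N$ joint interventions identify a faithful causal graph (Eberhardt et al., 2005). Those designs, however, intervene on half of the variables at once. Blocking half of a chain reaction usually stops it and leaves nothing to observe. The real question is how many objects can be blocked together while the machine keeps running.

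We show that the answer is about $\sqrt N$. If objects fail on their own at a constant rate, the number of failures fluctuates by about $\sqrt N$ between episodes. That many random blocks are hidden in these fluctuations, so they cannot shut down any machine. Conversely, some machines count their own failures, and no experimenter can test more than $O(\sqrt N)$ of their edges per episode on average.

A second idea makes each block useful beyond trees. We use a block on $j$ to learn about the *parents* of $j$. Comparing episodes in which $j$ was blocked with episodes in which it stayed inactive by itself isolates its mechanism, even under feedback.

**Contributions.**

1. **Identifiability.** Every monotone cascade has a unique minimal causal graph. Single-object blocks and observation identify it when every object can fail. In general, blocks of size $d$ are sufficient and sometimes necessary (Theorem 3).
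2. **An efficient estimator.** For fixed in-degree, failure rate and edge strength, $O((\sqrt N+N/k)\log N)$ episodes and $O(N^2\log N)$ time suffice (Theorem 5). The episode bound extends to binary causal Bayesian networks with inhibition (Corollary 6).
3. **A matching lower bound.** Adaptivity improves this worst-case bound by at most a constant factor (Theorem 7).
4. **The source of combinatorial cost.** The anticipated explosion does occur, but only for highly reliable components (Theorem 8).

## 2 Related Work

**Causal discovery with interventions.** Eberhardt et al. (2005) and Kocaoglu et al. (2017) count distinct experiments, assuming that dependences remain detectable after large interventions. We count individual episodes. Bello and Honorio (2018) recover a transitive reduction from $O(\log N)$ samples per variable, using faithfulness and interventions that set arbitrary values. Mazaheri et al. (2026) weaken faithfulness and use $O(N^2)$ interventions whose size grows with the connectivity of the graph. Akutsu et al. (2003) obtain $N^{\Theta(d)}$ bounds for deterministic Boolean networks under small disruptions and overexpressions.

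**Cascade models.** The closest work is Panayiotou and Şimşek (2026). Choi (2026) estimates activation thresholds in multi-parent cascades by clamping inputs to both values, and leaves restricted interventions open. Netrapalli and Sanghavi (2012) learn independent cascades from activation times. Hoffmann and Caramanis (2019) learn their undirected structure from final states under a uniformly random seed. Our model is the general threshold model of Kempe et al. (2003), with spontaneous activation allowed.

**Borrowed techniques.** For acyclic graphs, Lemma 1 is an instance of truncated factorization (Pearl, 2009). Lemma 4 follows the principle behind square-root laws in covert communication (Bash et al., 2013). The screening step uses the standard bound on squared influences of monotone functions (O'Donnell, 2014). The lower bounds adapt redundant wiring (von Neumann, 1956; Pippenger, 1985), random amplification circuits (Valiant, 1984; Hoory et al., 2006) and the logarithmic cost of noisy queries (Feige et al., 1994).

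## 3 Problem Setup

### 3.1 Preliminaries

Let $V=\{1,\dots,N\}$ with $N\ge2$. We write $B+i$ for $B\cup\{i\}$ and $B-i$ for $B\setminus\{i\}$. The unknown directed graph $G^\star$ has parent sets $\mathrm{Pa}(j)\subseteq V-j$ of size at most $d$. Cycles and unbounded out-degrees are allowed.

### 3.2 Monotone Cascade Model

Object $j$ has a nondecreasing *mechanism* $g_j:2^V\to[0,1]$, where $g_j(B)$ depends only on $B\cap\mathrm{Pa}(j)$. Each episode draws independent thresholds $U_j$, uniform on $(0,1]$. When the set $S$ is blocked, activation spreads according to
$$A_0(S)=\varnothing,\qquad A_{t+1}(S)=\{j\notin S:\ U_j\le g_j(A_t(S))\}.$$
These sets increase to a final active set $A(S)$. On an acyclic graph this is the causal Bayesian network with conditional probabilities $g_j$, under $do(X_S=0)$. The model of Panayiotou and Şimşek is the case of a tree with $g_j(B)=\Pr(Z_j=1)\,\mathbf 1\{\mathrm{Pa}(j)\subseteq B\}$.

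Two properties follow by induction on $t$.

- **(P1)** Enlarging $S$ or raising thresholds can only shrink $A(S)$.
- **(P2)** Blocking further objects that are inactive at time $t$ does not change the run up to time $t$.

The machine has *failure floor* $\delta\in[0,1/2]$ if $g_j\le1-\delta$ for all $j$. Object $j$ *fails* if $U_j>1-\delta$. A failed object behaves as if it were blocked.

### 3.3 Interventions and Data Collection

In each episode the learner chooses $S$ with $|S|\le k$, where $k\ge1$, and sees only $A(S)$. The choice may depend on earlier episodes.

### 3.4 Learning Objective

An edge matters only if some blocking can expose it. For $C\subseteq W\subseteq V-j$, define
$$r_j(C;W)=\max_{S\ni j}\Pr[A(S)\cap W=C]=\Pr\big[C\subseteq A((W\setminus C)+j)\big].$$
The second equality follows from (P2) and (P1). The *strength* of an edge $i\to j$ is
$$\gamma_{ij}=\max_{C\subseteq \mathrm{Pa}(j)-i}\ \min\{r_j(C;\mathrm{Pa}(j)),\ r_j(C+i;\mathrm{Pa}(j))\}\cdot\big(g_j(C+i)-g_j(C)\big).$$
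In the tree model, $\gamma_{ij}$ is simply the probability that $j$ activates.

Given $\gamma\in(0,1]$, a learner *succeeds* if its output contains every edge of strength at least $\gamma$ and no edge outside $G^\star$. Weaker edges may be present in the machine. If there are none, success means exact recovery.

Let $M^\star$ be the least number of episodes with which some learner succeeds with probability at least $2/3$ on every machine with in-degree at most $d$ and failure floor $\delta$.

## 4 Method

### 4.1 Identifiability from Blocking Interventions

**Lemma 1 (Self-blocking identity).** *If $j\notin S\cup B$, then*
$$\Pr[A(S)=B]=(1-g_j(B))\,\Pr[A(S+j)=B].$$
*Consequently $\Pr[j\in A(S)]=\mathbb E\,g_j(A(S+j))$.*

*Proof.* If $j\notin A(S)$, then $A(S)=A(S+j)$ by (P2), and $U_j>g_j(A(S+j))$. If $j$ first activates at time $t+1$, then $A_t(S)=A_t(S+j)$, so $U_j\le g_j(A(S+j))$. Finally, $A(S+j)$ is independent of $U_j$. ∎

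The next lemma shows that no other objects can stand in for a strong parent. It takes the place of faithfulness.

**Lemma 2 (Exchange).** *Let $i\in\mathrm{Pa}(j)$ and $C\subseteq\mathrm{Pa}(j)-i$. Let $p$ be the smaller of $r_j(C;\mathrm{Pa}(j))$ and $r_j(C+i;\mathrm{Pa}(j))$. For every $W$ with $\mathrm{Pa}(j)\subseteq W\subseteq V-j$, there is $D\subseteq W$ with $D\cap\mathrm{Pa}(j)=C$ and*
$$\min\{r_j(D;W),\ r_j(D+i;W)\}\ \ge\ p^24^{-|W|}.$$

*Proof.* Assume $p>0$. Write $r(\cdot)=r_j(\cdot\,;W)$ and $p'=p2^{-|W|}$. Events that are decreasing in independent variables are positively correlated (Harris, 1960). With (P1), this gives $r(D\cup D')\ge r(D)r(D')$.

By pigeonhole, some $D_1\subseteq W$ with $D_1\cap\mathrm{Pa}(j)=C$ has $r(D_1)\ge p'$.

Next block $j$ and $\mathrm{Pa}(j)\setminus(C+i)$. Then $i$ activates with probability at least $p$. So for some fixed $D_2$, with probability at least $p'$, object $i$ activates and $D_2$ is the part of $W$ activated strictly earlier. Note that $D_2\cap\mathrm{Pa}(j)\subseteq C$. On this event, by (P2), also blocking $W\setminus D_2$ leaves exactly $D_2$ active in $W$. Blocking $W\setminus(D_2+i)$ instead leaves exactly $D_2+i$. Hence $r(D_2)\ge p'$ and $r(D_2+i)\ge p'$. Take $D=D_1\cup D_2$. ∎

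Two machines *agree on $S$* if they give $A(S)$ the same law. They are *equivalent* if they agree on every $S$.

**Theorem 3 (Identifiability).**

*(a) Equivalent machines have the same edges of positive strength. Every machine is equivalent to one that has only these edges.*

*(b) Two machines with positive failure floors that agree whenever $|S|\le1$ are equivalent.*

*(c) Two machines of in-degree at most $d$ that agree whenever $|S|\le d$ are equivalent. For $N\ge d+2$, this is false with $|S|\le d-1$.*

*Proof.* Call $B$ *feasible* if it can be listed as $b_1,\dots,b_m$ with $g_{b_t}(\{b_1,\dots,b_{t-1}\})>0$ for all $t$. Every $A_t(S)$ is feasible, and a feasible $B$ equals $A(V\setminus B)$ with positive probability. The dynamics use only the *table* of values $g_j(B)$ with $B$ feasible and $j\notin B$. By Lemma 1 with $S=V\setminus(B+j)$, two machines are equivalent exactly when their tables coincide.

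(a) We have $\gamma_{ij}>0$ if and only if $g_j(B+i)>g_j(B)$ for some feasible sets $B$ and $B+i$ avoiding $j$. For one direction use Lemma 2 with $W=V-j$, and for the other take $C=B\cap\mathrm{Pa}(j)$. So the table determines $E_j=\{i:\gamma_{ij}>0\}$.

Suppose that $B,B'$ are feasible, avoid $j$, and satisfy $B\cap E_j\subseteq B'$. Add the elements of $B\setminus B'$ to $B'$ in their listed order. Every intermediate set is feasible and no added element lies in $E_j$. Thus $g_j(B)\le g_j(B\cup B')=g_j(B')$. Therefore
$$\tilde g_j(B')=\max\{g_j(B):\ B\text{ feasible},\ j\notin B,\ B\cap E_j\subseteq B'\}$$
is a monotone mechanism with parents $E_j$ and the same table.

(b) The feasible sets are the possible values of $A(\varnothing)$, since all objects outside a given set may fail. Each feasible $B\not\ni j$ is likewise a possible value of $A(\{j\})$. Lemma 1 with $S=\varnothing$ gives the table.

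(c) If the tables differ, then without loss of generality $g_j(B)<g'_j(B)$ for some $B\not\ni j$ that is feasible in both machines. Let $S=\mathrm{Pa}(j)\setminus B$, with parents taken in the first machine. In either machine, $A(S+j)\supseteq B$ with positive probability. On that event,
$$g_j(A(S+j))=g_j(B)<g_j'(A(S+j)).$$
If $|S|<d$, this contradicts Lemma 1.

Otherwise $S=\mathrm{Pa}(j)$, and $j$ activates under $S$ with probability $g_j(\varnothing)=g_j(B)$ in the first machine. Agreement on the second machine's parent set of $j$ shows that $g'_j(\varnothing)\ge g_j(\varnothing)$. So in the second machine $\mathbb E\,g'_j(A(S+j))>g_j(\varnothing)$, which contradicts agreement on $S$.

For the last claim, take $N-1$ roots that always activate, and let $j$ be the OR of $d$ of them. Whichever $d$ are chosen, $A(S)=V\setminus S$ for all $|S|<d$. ∎

### 4.2 Estimation from a Finite Interventional Dataset

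Assume $\delta>0$, and set
$$\beta=\frac{\gamma^2}{6}\Big(\frac\delta4\Big)^{2d},\qquad \alpha=\frac{\beta\delta^d}{48d},\qquad s=\min\Big\{k-1,\ \Big\lfloor\tfrac14\sqrt{\tfrac{\delta(N-1)}{\ln(1/\beta)}}\Big\rfloor\Big\}.$$
Half of the episodes block a uniformly random set of size $s$. The other half block a uniformly random set of size $s+1$.

Fix a target $j$. Let $R$ be a uniform $s$-subset of $V-j$, and let $Y=A(R+j)$. The extra blocks in $R$ cannot suppress any reasonably likely behavior.

**Lemma 4 (Masking by failures).** *For every $\psi:2^V\to[0,1]$,*
$$\mathbb E\,\psi(Y)\ \ge\ \tfrac12\big(\mathbb E\,\psi(A(\{j\}))-\beta\big).$$

*Proof.* The case $s=0$ is trivial. Put $n=N-1$, and let $F\subseteq V-j$ be the set of failed objects. We can write $A(S+j)=A'((S\cup F)+j)$, where $A'$ is run with thresholds that are uniform on $(0,1-\delta]$ and independent of $F$.

Summing over $R\subseteq Z$ shows that the law of $F\cup R$ has density
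$$\Lambda(Z)=\binom{|Z|}{s}\Big/\Big(\binom ns\delta^s\Big)$$
with respect to the law of $F$. Let $t=\sqrt{2\delta n\ln(1/\beta)}$. Chernoff's bound gives $\Pr(|F|<\delta n-t)\le\beta$. For $|Z|\ge\delta n-t$,
$$\Lambda(Z)\ge\Big(1-\frac{t+s}{\delta n}\Big)^s\ge1-\frac{s(t+s)}{\delta n}\ge1-\frac{\sqrt2}4-\frac1{16}>\frac12 .$$
The claim follows from $\mathbb E\psi(Y)=\mathbb E[\Lambda(F)\,\psi(A'(F+j))]$. ∎

We use two statistics. The first is the total effect of $i$ on $j$,
$$\tau_{ij}=\mathbb E\big[g_j(Y)-g_j(A(R+i+j))\big].$$
By Lemma 1, it equals $1-s/(N-1)$ times
$$\Pr\big[j\in A(S)\ \big|\ |S|=s,\ i,j\notin S\big]-\Pr\big[j\in A(S)\ \big|\ |S|=s+1,\ i\in S,\ j\notin S\big].$$

The second measures how well a set $T\subseteq V-j$ explains the mechanism of $j$. For $C\subseteq T$, let
$$a_C=\Pr\big[j\notin A(S),\ A(S)\cap T=C\ \big|\ |S|=s,\ j\notin S\big],$$
$$b_C=\Pr\big[A(S)\cap T=C\ \big|\ |S|=s+1,\ j\in S\big].$$
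Lemma 1 gives $a_C/b_C=\mathbb E[1-g_j(Y)\mid Y\cap T=C]$. With the convention $0/0=0$,
$$H_j(T):=\sum_{C\subseteq T}\frac{a_C^2}{b_C}=\mathbb E(1-g_j(Y))^2-e_j(T),\qquad e_j(T):=\mathbb E\,\mathrm{Var}\big(g_j(Y)\mid Y\cap T\big).\tag{1}$$
The estimates $\hat\tau_{ij}$ and $\hat H_j(T)$ use empirical frequencies. We clip $\hat b_C$ below at $0$ and then clip $\hat a_C$ to $[0,\hat b_C]$.

### 4.3 Reconstruction Algorithm

**Algorithm 1 (Cascade Graph Reconstruction).** For each object $j$:

1. Form the candidate set $K_j=\{i\ne j:\hat\tau_{ij}\ge4\alpha\}$.
2. Compute $\hat H_j(T)$ for all $T\subseteq K_j$ with $|T|\le d$.
3. For each $i\in K_j$, output $i\to j$ if $\max_T\hat H_j(T)-\max_{T\not\ni i}\hat H_j(T)>\beta/2$.

### 4.4 Theoretical Guarantees

**Theorem 5 (Sample Complexity).** *On every machine with in-degree at most $d$ and failure floor $\delta>0$, Algorithm 1 succeeds with probability at least $1-\varepsilon$ from*
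$$M=(2/\delta)^{O(d)}\,\gamma^{-5}\,\big(\sqrt N+N/k\big)\log(N/\varepsilon)$$
*episodes. Its running time is $O_{d,\delta,\gamma}(N^2\log(N/\varepsilon))$.*

*If each recorded state is flipped independently with known probability $\xi<1/2$, a debiased version has the same guarantee, with both bounds multiplied by $(1-2\xi)^{-2d-2}$.*

Monotonicity provides the fast algorithm and the local notion of strength. The episode bound itself is more general.

**Corollary 6 (Networks with inhibition).** *Consider any binary causal Bayesian network with in-degree at most $d$ and conditional probabilities $g_j\le1-\delta$. Run Algorithm 1 with $K_j=V-j$ and the same $M$, which takes time $N^{O(d)}M$. With probability at least $1-\varepsilon$, it outputs no false edge, and it outputs every edge $i\to j$ such that*
$$\mathbb E\,\mathrm{Var}\big(g_j(A(\{j\}))\ \big|\ A(\{j\})\cap T\big)\ge3\beta\quad\text{for all }T\subseteq V\setminus\{i,j\}\text{ with }|T|\le d.\tag{2}$$

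Both results are proved in Appendix A.

## 5 Lower Bounds

### 5.1 Unreliable Components

**Theorem 7 (Square-root law).** *There is an absolute constant $c>0$ such that the following holds for all $\delta\le2^{-14}$, $\gamma\le1/12$, $k\ge1$ and large $N$.*

*(a) If $d\ge3$, then $M^\star\ge c\,(\sqrt N+N/k)\log N$.*

*(b) On acyclic machines of in-degree two, every learner needs at least $c\,(\sqrt N+(N/k)\log N)$ episodes.*

*Hence, for fixed $d\ge3$, $0<\delta\le2^{-14}$ and $\gamma\le1/12$,*
$$M^\star=\Theta\big((\sqrt N+N/k)\log N\big).$$

The hard machines contain many pairs of objects whose edge direction can be tested only by blocking one member. A circuit, itself made of failing objects, counts the active pairs. It disables the edges when the count is abnormally low. The proof is in Appendix B. Part (b) also applies to the setting of Corollary 6, because edges of strength at least $\gamma$ satisfy (2).

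### 5.2 Reliable Components

**Theorem 8 (The cost of reliability).** *Let $d\ge2$, $\gamma\le1/4$ and $k=N$. Put $\rho=\min\{N,1/\delta\}$, with $\rho=N$ when $\delta=0$. Then*
$$\frac23\binom{\lfloor\rho/(8d)\rfloor}{d-1}-1\ \le\ M^\star\ \le\ (2\rho)^{O(d)}\,\gamma^{-5}\sqrt N\log N .$$

Thus a factor $\delta^{-\Theta(d)}$ is unavoidable, and without a failure floor $M^\star=N^{\Theta(d)}$ for fixed $d$ and $\gamma$. The proof is in Appendix C.

## 6 Discussion and Limitations

**Active discovery.** In the worst case, random blocking is optimal up to a constant, and nothing is gained by blocking more than about $\sqrt N$ objects at once. Particular machines can be much easier. We do not give an instance-optimal design.

**Remaining gaps.** We have not optimized the dependence on $\gamma$ and $\delta$, and we report no experiments. On trees, the estimator of Panayiotou and Şimşek has a better dependence on activation probabilities and needs no failure floor. For acyclic machines with large $k$, our bounds differ by at most a factor of order $\log N$.

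**Modeling assumptions.** We assume that all objects are recorded, that their thresholds are independent, and that the rate of label noise is known. Hidden common causes are not covered.

## Appendix A. Proof of Theorem 5 (Sample Complexity)

Fix $j$ and keep the notation of Lemma 4.

**Step 1: a strong parent cannot be omitted.** Suppose $\gamma_{ij}\ge\gamma$, with maximizing set $C$. Let $p$ be as in Lemma 2 and let $\Delta=g_j(C+i)-g_j(C)$, so that $p\Delta\ge\gamma$. Take $T\subseteq V\setminus\{i,j\}$ with $|T|\le d$, and apply Lemma 2 to $W=T\cup\mathrm{Pa}(j)$.

Any given subset of $W$ fails with probability at least $\delta^{2d}$, and then acts as if blocked. So $A(\{j\})\cap W$ takes each of the values $D$ and $D+i$ with probability at least $p^2(\delta/4)^{2d}$. These two values agree on $T$, while $g_j$ differs between them by $\Delta$.

For any $h:2^T\to[0,1]$, the function $\psi(B)=(g_j(B)-h(B\cap T))^2$ therefore satisfies
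$$\mathbb E\,\psi(A(\{j\}))\ge p^2(\delta/4)^{2d}\Delta^2/2\ge3\beta .$$
This proves (2). Lemma 4 now gives
$$e_j(T)\ge\beta.\tag{3}$$

**Step 2: all estimates are accurate.** We have $s\le(N-1)/4$. So each conditioning event in Section 4.2 has probability at least $(s+1)/(2N)$ within its half of the data. Over all $i$, $j$ and $|T|\le d$, there are $(2N)^{O(d)}$ frequencies. By the Chernoff and Hoeffding bounds, all are within $\alpha$ of their means with probability at least $1-\varepsilon$, for a suitable
$$M=O\Big(\frac N{s+1}\cdot\frac{d\log(2N/\varepsilon)}{\alpha^2}\Big).$$
Since $N/(s+1)\le N/k+6\sqrt{N\ln(1/\beta)/\delta}$, this is within the claimed bound. Assume this event from now on.

Then $|\hat\tau_{ij}-\tau_{ij}|\le2\alpha$. Clipping keeps the errors of $\hat a_C$ and $\hat b_C$ at most $\alpha$. On the convex set $0\le a\le b$, the partial derivatives of $a^2/b$ are bounded by $2$ and $1$ in absolute value. Hence
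$$|\hat H_j(T)-H_j(T)|\le3\cdot2^d\alpha\le\beta/16 .$$

**Step 3: there are few candidates.** Let $\phi(Z)=\mathbb E\,g_j(A'((R\cup Z)+j))$. This function is nonincreasing, and $\tau_{ij}=\mathbb E[\phi(F)-\phi(F+i)]$. Thus $\mathrm{Cov}(\phi(F),\mathbf 1\{i\in F\})=-\delta\tau_{ij}$.

The indicators are independent with variance $\delta(1-\delta)$, and $\mathrm{Var}\,\phi(F)\le1/4$. Bessel's inequality gives $\sum_i\tau_{ij}^2\le1/(4\delta)$. Every $i\in K_j$ has $\tau_{ij}\ge2\alpha$, so $|K_j|\le1/(16\delta\alpha^2)$.

**Step 4: the candidates explain the mechanism.** Let $T^\star=\mathrm{Pa}(j)\cap K_j$ and $L=\mathrm{Pa}(j)\setminus K_j$. Every $i\in L$ has $\tau_{ij}\le6\alpha$. For $L'\subseteq L-i$, nonnegativity of the increments gives
$$\mathbb E[\phi(F\cup L')-\phi((F\cup L')+i)]=\mathbb E[\phi(F)-\phi(F+i)\mid L'\subseteq F]\le6\alpha\delta^{-d}.$$
Telescoping yields $\mathbb E[\phi(F)-\phi(F\cup L)]\le\beta/8$.

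By (P1), $A((R\cup L)+j)\subseteq Y\setminus L\subseteq Y$. So $g_j(Y)-g_j(Y\setminus L)$ lies in $[0,1]$ and has mean at most $\beta/8$. Since $g_j(Y\setminus L)$ is a function of $Y\cap T^\star$, we obtain $e_j(T^\star)\le\beta/8$.

**Step 5: conclusion.** If $i\notin\mathrm{Pa}(j)$, then $T^\star$ avoids $i$. By (1), the gap in Algorithm 1 is then at most $\beta/8+\beta/8<\beta/2$. If $\gamma_{ij}\ge\gamma$, then (3) forces $i\in T^\star\subseteq K_j$, and the gap is at least $\beta-\beta/8-\beta/8>\beta/2$.

All the $\hat\tau_{ij}$ can be computed in time $O(M(s+1)N+N^2)$ by looping over the blocked objects of each episode. By Step 3, all the $\hat H_j$ take time $O_{d,\delta,\gamma}(NM)$. The algorithm may abort if some $K_j$ exceeds the bound of Step 3.

**Label noise.** Replace each recorded state $\tilde X_v$ by $(\tilde X_v-\xi)/(1-2\xi)$. Every frequency averages a product of at most $d+1$ factors $X_v$ or $1-X_v$, with distinct $v$. After the replacement this product is unbiased and is bounded by $(1-2\xi)^{-d-1}$ in absolute value. Only the Hoeffding bound in Step 2 changes. ∎

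*Proof of Corollary 6.* Evaluate the network in topological order. Blocking $j$ does not affect its parents, and blocking an inactive object changes nothing, so Lemma 1 holds. Lemma 4 and Step 2 do not use monotonicity. Assumption (2) gives (3), and $T^\star=\mathrm{Pa}(j)$ has $e_j(T^\star)=0$. Step 5 applies. ∎

## Appendix B. Proof of Theorem 7 (Square-Root Law)

All machines below have failure floor $\delta_0=2^{-14}$. We pad them to $N$ objects with objects that never activate.

### B.1 Ambiguous pairs

A *pair* consists of two objects that share a parent $u$, called their *guard*. A bit $\theta_e$ decides which member of pair $e$ is the tail and which is the head. When the guard is active, the tail's mechanism equals $1/2$. The head's mechanism then equals $3/4$ if the tail is active and $1/4$ otherwise. When the guard is inactive, both mechanisms equal a constant $q_0\in\{0,1/4\}$.

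With an active guard and neither member blocked, the outcomes $11,10,01,00$ have probabilities $\frac38,\frac18,\frac18,\frac38$ in both orientations. A pair is *touched* if a member is blocked. It is *tested* if exactly one member is blocked and its guard is active. The other member then activates with probability $1/4$ or $1/2$, depending on $\theta_e$.

**Lemma 9.** *Consider machines indexed by $\theta\in\{0,1\}^n$. Suppose that the likelihood of an episode is a $\theta$-free term times one factor for each $\theta_e$. Suppose that factor $e$ depends on $\theta_e$ only when $e$ is tested, and then by a ratio in $[1/2,2]$. Suppose finally that every blocking tests at most $t$ pairs in expectation. Then, for large $n$, recovering $\theta$ with probability $2/3$ takes more than $n\log_2n/(4t)$ episodes.*

*Proof.* Draw $\theta$ uniformly. Let $n_e$ count the tests of pair $e$, and let $\bar n$ be the average of the $n_e$. The learner's choices contribute only $\theta$-free factors. So the posterior is a product, with odds between $2^{-n_e}$ and $2^{n_e}$ in coordinate $e$. By convexity, any guess is correct with posterior probability at most
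$$\prod_e(1-2^{-n_e-1})\le\exp(-n2^{-\bar n-1}).$$
With at most $n\log_2n/(4t)$ episodes, Markov's inequality gives $\bar n\le\frac12\log_2n$ with probability at least $1/2$. The success probability is then at most $\frac12+e^{-\sqrt n/2}<\frac23$. ∎

If every tail-to-head edge has strength at least $\gamma$, a successful learner recovers $\theta$. In an acyclic machine, the factorization required by Lemma 9 is the usual one for Bayesian networks.

First take $\lfloor N/2\rfloor$ isolated pairs that behave as if their guards were always active. Their edges have strength $1/4$, and $t\le k$. This gives the term $(N/k)\log N$ in both parts of the theorem.

### B.2 Reliable counting with failing objects

**Lemma 10.** *Let $w$ be a large multiple of $8$. Take an AND/OR circuit with fan-in two and $L$ wires, whose inputs are constants or states of objects. It can be simulated by $O(Lw)$ added objects. Each requested reading of a wire costs $O(w^2)$ more objects and ends in an object $u$. The added objects have in-degree at most two and failure floor $\delta_0$.*

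*Each reading has a Bernoulli variable $V_u$ with a common mean $\pi\ge3/4$, determined by thresholds private to that reading. If the whole machine is acyclic, then:*

*(i) Under any blocking, $u$ is active only if $V_u=1$ and its wire has value $1$.*

*(ii) If no added object is blocked, the converse holds for all of $L'$ readings, except with probability at most $5(L+L')2^{-w/8}$.*

*Proof.* Every added object is a *gate*. Its mechanism is $1-\delta_0$ times an AND, an OR, a copy or a constant.

*An expander.* There are sets $\Gamma(1),\dots,\Gamma(w)\subseteq[w]$, each of size at most $64$, such that
$$|\Gamma(J)|\ge\min\{4|J|,\,7w/8\}\qquad\text{for all }J\subseteq[w].\tag{4}$$
To see this, form each set from $64$ uniform draws. For $|J|=x\le w/4$, put $y=4x/w$. A union bound shows that (4) fails at this size with probability at most
$$\big(4e^5y^{-5}\min\{y,7/8\}^{64}\big)^x\le\big(4e^5(7/8)^{59}\big)^x\le4^{-x}.$$
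These terms sum to less than one. Larger sets $J$ follow by taking a subset of size $w/4$.

*Wires.* Represent each wire by a bundle of $w$ gates. Call the bundle *on* if at least $w/4$ members are active. An input is copied $w$ times. For an AND or OR of two wires, member $v$ of the output applies that operation to two private OR trees. These trees read positions $\Gamma(v)$ of the two input bundles. This uses at most $127$ gates per member.

Under any blocking, a wire of value $0$ has no active member. If a bundle is on, then by (4) at most $3w/16$ of the sets $\Gamma(v)$ miss its active members. So if a wire has value $1$ and its inputs of value $1$ are on, at least $5w/8$ members activate unless one of their private gates fails. By Hoeffding's inequality, the bundle is on except with probability $2^{-w/8}$.

*Readings.* Attach $3w$ new bundles in series to the wire. Member $v$ of each is a private OR tree on positions $\Gamma(v)$ of the preceding bundle. Let $u$ be the first member of the last bundle.

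Let $Q_t$ be the set of positions, $t$ bundles before the last, from which some path to $u$ has no failed gate after its starting point. Thus $Q_0=\{1\}$. Without blocking, $u$ is active exactly when $Q_{3w}$ contains an active member. Set $V_u=\mathbf 1\{Q_{3w}\ne\varnothing\}$. This proves (i).

Given $Q_t$ of size $x\ge1$, the tree of each member contains a failure with probability at most $2^{-8}$, independently. Except with probability $2^x2^{-4x}=8^{-x}$, at least half of these trees contain none. In that case $|Q_{t+1}|\ge\min\{2x,7w/8\}$ by (4). Hence $1-\pi\le\frac17+3w\,8^{-7w/8}\le\frac14$.

Let $f(Q)=2^{-|Q|}\mathbf 1\{Q\neq\varnothing\}$. The same estimate gives
$$\mathbb E f(Q_{t+1})\le\tfrac34\,\mathbb Ef(Q_t)+2^{-7w/8},$$
so $\mathbb Ef(Q_{3w})\le5\cdot2^{-7w/8}$. Therefore $\Pr(0<|Q_{3w}|\le3w/4)\le5\cdot2^{-w/8}$. A larger $Q_{3w}$ contains an active member whenever the bundle is on. A union bound proves (ii). ∎

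We take $w=8\lceil2\log_2n\rceil$, which makes the error in (ii) $o(1)$ in both constructions. We also use the fact that $m$ bits can be sorted by an AND/OR circuit with fan-in two and size $O(m\log m)$ (Ajtai et al., 1983).

### B.3 Acyclic machines: part (b)

Arrange $n=m^2$ pairs in $m$ layers of $m$ pairs each, with $q_0=0$. Let $\mu=3\pi/8\ge1/4$. Let $y_t$ be the number of pairs in layer $t$ with both members active. Define a counter by $c_0=2m$ and
$$c_t=\min\{4m,\ \max\{0,\ c_{t-1}+y_t-o_t\}\},\qquad o_t=\lfloor tm\mu\rfloor-\lfloor(t-1)m\mu\rfloor .$$
Store the counter in unary. To update it, sort its $4m$ wires together with the $m$ new bits in decreasing order, and keep positions $o_t+1,\dots,o_t+4m$. The guard of each pair in layer $t$ is a private reading of the wire $\mathbf 1\{c_{t-1}\ge1\}$. The machine is acyclic, has in-degree two, and has $O(n\log^2n)$ objects.

Let $I_e$ indicate that the guard of $e$ has $V_u=1$, the tail has threshold at most $1/2$, and the head has threshold at most $3/4$. The $I_e$ are independent Bernoulli$(\mu)$ variables. Both members of $e$ can be active only if $I_e=1$ and $e$ is untouched.

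For a fixed blocking, let $W_t$ be the sum of $I_e-\mu$ over the untouched pairs in layers $1,\dots,t$. This is a martingale with variance at most $m^2/4$.

*The edges are strong.* Block nothing. By Kolmogorov's inequality, $\max_t|W_t|<m$ with probability at least $3/4$. On this event and that of Lemma 10(ii), induction gives $2m+W_t\le c_t<2m+W_t+1$ for all $t$, so the counter stays positive. Each guard is therefore active with probability at least $\frac34-\frac14-o(1)\ge\frac13$. Blocking a pair does not affect its own guard. Taking $C=\{u\}$ shows that each tail-to-head edge has strength at least $\frac13\cdot\frac12\cdot\frac12=\frac1{12}$.

*Few pairs are tested.* Fix any blocking. Once the counter reaches zero it stays there, and all later guards are inactive. Let $\ell$ be the last layer with $c_{\ell-1}\ge1$, and let $\sigma$ count the touched pairs in layers before $\ell$. The counter was never raised by clipping at zero in those layers, so
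$$1\le c_{\ell-1}\le2m+1+W_{\ell-1}-\mu\sigma .$$
Doob's inequality gives $\mathbb E\max_t|W_t|\le m$, and hence $\mathbb E\sigma\le12m$. At most $\sigma+m$ pairs are tested.

Lemma 9 with $t=13m$ gives $\Omega(m\log m)$ episodes. We may take $m=\Theta(\sqrt N/\log N)$, which proves (b). ∎

### B.4 Machines with feedback: part (a)

To recover the last logarithm we need a counter of linear size.

**Lemma 11 (Compression).** *For large $b$, there is an acyclic gadget with $b$ inputs, $O(b)$ objects of in-degree at most three, and $O(b^{0.9})$ outputs, with the following property. On independent fair inputs, the number $Z$ of active outputs has variance $O(b)$ and has covariance at least $1/20$ with every input.*

*Proof.* Let $\lambda=21/16$ and $T=\lfloor\log_\lambda b^{0.1}\rfloor$. Build layers of widths $m_t=\lceil b\lambda^{-t}\rceil$ for $0\le t\le T$, where layer $0$ is the input and layer $T$ is the output. Each object draws three independent uniform members of the preceding layer. Its mechanism is $\frac1{16}+\frac78\,\mathrm{Majority}$ of these three.

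Let $\frac12+x_t$ be the active fraction of layer $t$, and average over the wiring for now. Given the past, layer $t+1$ consists of independent bits with mean $\frac12+\lambda x_t-\frac74x_t^3$. Hence $\|x_{t+1}\|_4\le\lambda\|x_t\|_4+m_{t+1}^{-1/2}$, which gives $\|x_t\|_4=O(\lambda^t/\sqrt b)$. By Hölder's inequality,
$$\mathbb E[x_{t+1}x_0]\ge\lambda\,\mathbb E[x_tx_0]-O(\lambda^{3t}/b^2),\qquad \mathbb E x_0^2=\frac1{4b}.$$
Put $\bar Z=m_Tx_T$ and $\bar Z_0=bx_0$. It follows that $\mathbb E\bar Z\bar Z_0\ge b/5$ and $\mathbb E\bar Z^2\le Cb$ for a constant $C$.

So some fixed wiring satisfies $\mathbb E\bar Z\bar Z_0\ge b/10+\mathbb E\bar Z^2/(10C)$. For this wiring, Cauchy–Schwarz gives $\mathbb E\bar Z^2=O(b)$. The covariances of $Z$ with the inputs sum to at least $b/10$. By Bessel's inequality, their squares sum to $O(b)$. Thus $\Omega(b)$ of them are at least $1/20$. Turn the other inputs into fair roots, and rescale $b$ by a constant. ∎

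*An overlap graph.* For large $v$, let $b=\lceil v^{1/20}\rceil$. There is a graph on $v$ vertices with maximum degree at most $b$ and $n=\Theta(vb)$ edges, in which any $x\le v^{0.9}$ vertices span at most $4x$ edges. A random graph with edge probability $b/(2v)$ has these properties with high probability. The first two follow from Chernoff's bound. The last fails with probability at most $\sum_{1\le x\le v^{0.9}}\big(e(x/v)^3b^4\big)^x=o(1)$.

*The machine.* Place a pair on every edge $e$, with $q_0=1/4$. Add an object $z_e$ with mechanism
$$\tfrac{15}{32}+\tfrac12\,\mathbf 1\{\text{both members of }e\text{ are active}\}.$$
Place a gadget from Lemma 11 on every vertex. Its inputs are the incident objects $z_e$, completed with fair roots.

Let $\mathcal M_0$ be the acyclic machine in which all pairs behave as if their guards were inactive. In $\mathcal M_0$ the $z_e$ are independent. Their mean is $1/2$ if $e$ is untouched and $15/32$ if it is touched.

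Let $Z_{\rm tot}$ count all active gadget outputs. Each independent variable is read by at most two gadgets. So, by the orthogonal (Hoeffding) decomposition, $\mathrm{Var}\,Z_{\rm tot}$ is at most twice the sum of the gadgets' variances. Let $\nu$ and $\varsigma^2=O(n)$ be the mean and variance of $Z_{\rm tot}$ in $\mathcal M_0$ without blocking.

All pairs share a single guard $u$, which is a reading of the wire $\mathbf 1\{Z_{\rm tot}\ge\nu-2\varsigma\}$. Sorting the $O(vb^{0.9})$ outputs through Lemma 10 takes $o(n)$ objects. So the whole machine has $O(n)$ objects and in-degree three. The true machine and $\mathcal M_0$ evolve identically until $u$ activates. Hence $u$ activates in one exactly when it activates in the other.

*The edges are strong.* Without blocking, Chebyshev's inequality and Lemma 10 show that $u$ activates with probability at least $\frac12-o(1)$. Touching one pair lowers this by at most $1/32$. With the head blocked, the guard is independent of the tail's threshold. So every tail-to-head edge again has strength at least $1/12$.

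*Few pairs are tested.* Suppose that a blocking touches $x\ge1$ pairs. By (P1), we may bound $\Pr(u\text{ active})$ by keeping only the blocks on $x'=\min\{x,\lfloor v^{0.9}\rfloor\}$ of these pairs.

These $x'$ edges meet at least $x'/4$ vertices. At each such vertex, monotonicity and Lemma 11 show that the gadget's mean in $\mathcal M_0$ drops by at least $\frac1{32}\cdot\frac4{20}$. So $\mathbb EZ_{\rm tot}\le\nu-x'/640$. The variance is $O(n+x'b^{1.8})=O(n)$. Chebyshev's inequality gives
$$\Pr(u\text{ active})\le\min\{1,\ O(n)/x'^2\}.$$
The expected number of tested pairs is at most $x$ times this probability. If $x'=x$, the product is $O(\sqrt n)$. Otherwise it is $O(n^2/v^{1.8})=O(v^{0.3})$, which is also $O(\sqrt n)$.

*The likelihood factorizes.* We give the learner more information. It receives the final states of all pairs and the thresholds of all objects outside the pairs. For each untouched pair, it also receives a bit $J_e$ indicating that both thresholds are at most $1/4$. This record determines $A(S)$.

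The outside thresholds and the bits $J_e$ determine the state of $u$. Given that state, the likelihood is a product over pairs. If $u$ is inactive, no factor depends on $\theta$.

Suppose that $u$ is active and $e$ is untouched. The final state of $e$ has the same law in both orientations. Moreover, the event $J_e=1$ has probability $1/16$ and forces the outcome $11$. So the joint law of $J_e$ and the final state does not depend on $\theta_e$ either. Only tested pairs remain, and their ratios lie in $[1/2,2]$.

Lemma 9 gives $\Omega(\sqrt n\log n)$ episodes, and we may take $n=\Theta(N)$. This proves (a). Together with Theorem 5, it gives the order of $M^\star$. ∎

## Appendix C. Proof of Theorem 8 (The Cost of Reliability)

*Upper bound.* If $\delta\ge1/N$, apply Theorem 5. Otherwise, in every episode, also block each object independently with probability $1/N$, and do not report these blocks to Algorithm 1. This simulates the machine with mechanisms $(1-1/N)g_j$. That machine has the same graph and failure floor $1/N$. Its strengths are at least $(1-1/N)^N\gamma_{ij}\ge\gamma_{ij}/4$. Apply Theorem 5 to it.

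*Lower bound.* Let $n=\lfloor\rho/(8d)\rfloor$. We may assume $n\ge d-1$, since otherwise the bound is trivial. Every mechanism below is $1-\delta$ times a monotone Boolean function.

Take $n$ sources with states $x_1,\dots,x_n$ and constant mechanism $1-\delta$. For $1\le t\le n$ and $0\le l<d$, build gates
$$T_{t,l}=(T_{t-1,l}\wedge x_t)\vee T_{t-1,l-1},$$
where $T_{0,l}=1$ for $l\ge0$ and $T_{t,-1}=0$. Under any blocking, the gate $u=T_{n,d-1}$ is active only if at most $d-1$ sources are inactive.

For a hidden set $P$ of $d-1$ sources, add an object $j$ computing $u\wedge\bigvee_{h\in P}x_h$. It has $d$ parents. There are at most $4nd\le\rho/2$ objects before padding, so none of them fails with probability at least $1/2$. Taking $C=\{u\}$ shows that every edge from $P$ to $j$ has strength at least $1/4$. A successful learner therefore identifies $P$.

Now run the learner, with the same randomness, on the reference machine in which $j$ copies $u$. An episode can distinguish the two machines only if $u$ is active and all of $P$ is inactive. In that case the set of inactive sources is exactly $P$.

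The reference run produces $M$ sets of inactive sources and one final guess, all independent of $P$. So for a uniformly random $P$, the learner succeeds with probability at most $(M+1)/\binom n{d-1}$. Requiring this to be at least $2/3$ gives the bound. ∎
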